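# Convergent fixed-point algorithms for learning symmetric and nonsymmetric determinantal point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mariet and Sra proved that their Picard iteration never decreases the likelihood of a determinantal point process (DPP) with a symmetric positive definite kernel. We weaken the hypothesis of this theorem and, for a corrected iteration, strengthen its conclusion. (a) The iteration extends to all kernels with positive definite symmetric part, and the unit step increases the log-likelihood by an explicit amount. (b) With one closed-form correction per step, at the same order of cost, the marginal kernels converge to a stationary point of the unregularized likelihood, for every training set and every initialization. (c) The corrected iteration is monotone and reaches an $\varepsilon$-stationary kernel in polynomially many steps. Some correction is necessary: from open sets of initial kernels, the original iteration can converge to a non-stationary point, or fail to converge.

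## 1 Introduction

Determinantal point processes go back to Macchi (1975) and are now a standard model for random subsets in machine learning (Kulesza and Taskar, 2012). Symmetric kernels express only repulsion. Kernels with positive semidefinite symmetric part can also express attraction (Gartrell et al., 2019).

Maximizing the likelihood over symmetric kernels is NP-hard (Grigorescu et al., 2022), so learning relies on local methods such as the EM algorithm of Gillenwater et al. (2014). Our starting point is the Picard iteration of Mariet and Sra (2015), whose main theorem (Thm. 2.2 there) says that it is monotone. Monotonicity has since been proved for Kronecker kernels (Mariet and Sra, 2016), for a regularized continuous model (Fanuel and Bardenet, 2021), and for an update built on a locally tighter minorizer (Kawashima and Hino, 2023). It can fail for long Picard steps (Sra, 2026).

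These results concern symmetric kernels. Nonsymmetric ones are fitted by general-purpose gradient and quasi-Newton methods (Gartrell et al., 2019; Gouriéroux and Lu, 2026). Moreover, monotonicity does not say where the iterates go, and the supremum of the likelihood is often approached at singular or unbounded kernels. Castella and Pesquet (2026) give conditions for an optimum to exist, and a proximal algorithm for a penalized criterion. One could apply the general theory of projected gradient methods (Attouch et al., 2013) to the unpenalized problem. That requires a curvature bound on a superlevel set, and the direct bound is exponential in the sample size.

We first prove ascent without symmetry (Thm. 2.2), which contains the theorem of Mariet and Sra. Their convexity argument is replaced by two-sided bounds on a determinant. We then add a correction that gives convergence and a polynomial iteration bound (Thm. 2.3), both in the symmetric and in the nonsymmetric model. The bound rests on a special property of DPPs: wherever our curvature estimate is large, slightly shrinking the kernel increases the likelihood.

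### 1.1 Background and problem setup

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $|A|=(A^\top A)^{1/2}$. For $Y\subseteq\{1,\dots,N\}$, let $I_Y$ be the coordinate projector on $Y$ and $J_Y=2I_Y-I$. Our kernels range over
$$\mathcal L=\{L\in\mathbb R^{N\times N}: H:=\tfrac12(L+L^\top)\succ0\}.$$
Each defines a DPP by $\mathcal P(Y)=\det L_Y/\det(I+L)$, with marginal kernel $K=L(I+L)^{-1}$.

We also use the centered kernel $X=2K-I=I-2(I+L)^{-1}$, following Poinas (2024) and Gouriéroux and Lu (2026) up to sign. The identity
$$I-X^\top X=4(I+L)^{-\top}H(I+L)^{-1}\tag{1.1}$$
shows that $L\mapsto X$ is a bijection from $\mathcal L$ to the interior of $\mathcal B=\{X:\|X\|\le1\}$. Since $(I+J_YX)(I+L)=2(I_YL+I_{Y^c})$,
$$\mathcal P(Y)=2^{-N}\det(I+J_YX).\tag{1.2}$$
By continuity this is a probability measure for every $X\in\mathcal B$. The symmetric points of $\mathcal B$ correspond to the usual kernels $0\preceq K\preceq I$.

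For $Y\sim\mathcal P$, put $\sigma_j=(J_Y)_{jj}$. Then
$$\mathbb E\prod\nolimits_j(1+\sigma_js_j)=\det(I+X\operatorname{diag}(s)),\tag{1.3}$$
because both sides are multiaffine in $s$ and agree on $\{\pm1\}^N$. In particular $\mathbb E\sigma_j=X_{jj}$.

### 1.2 Learning the DPP kernel

Given subsets $Y_1,\dots,Y_n$, we maximize
$$\phi(L)=f(X)=\tfrac1n\sum\nolimits_i\log\mathcal P(Y_i)\le0.$$
By (1.2), $e^{nf}$ is a polynomial, so $f$ attains its maximum on $\mathcal B$.

Let $U_i$ be the indicator matrix with $L_{Y_i}=U_i^\top LU_i$. Put $Z_i=U_iL_{Y_i}^{-1}U_i^\top$ (zero if $Y_i=\emptyset$), $J_i=J_{Y_i}$, and $M_i=(X+J_i)^{-1}$. The gradients are
$$\Delta:=\nabla\phi(L)=\Big(\tfrac1n\sum\nolimits_iZ_i-(I+L)^{-1}\Big)^{\!\top},\qquad R:=\nabla f(X)=\tfrac1n\sum\nolimits_iM_i^\top .$$
Wherever $f$ is finite, we measure stationarity by the Frank–Wolfe gap
$$\operatorname{gap}(X)=\max_{X'\in\mathcal B}\langle R,X'-X\rangle=\operatorname{tr}|R|-\langle R,X\rangle .$$
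We call $X$ *stationary* if $\operatorname{gap}(X)=0$. This is the KKT condition, which every local maximizer satisfies. For symmetric $X$ the maximum is attained at a symmetric $X'$, so the same gap serves for the symmetric problem.

## 2 Optimization algorithm

The method alternates two fixed-point maps. The first comes from the equation $\Delta=0$:
$$\mathcal T(L)=L+H\Delta H=L+H^{1/2}GH^{1/2},\qquad G:=H^{1/2}\Delta H^{1/2}.\tag{2.1}$$
For symmetric $L$ this is the Picard map $L+L\Delta L$ of Mariet and Sra.

On the boundary of $\mathcal B$, stationarity takes the form $X|R|=R=|R^\top|X$. This suggests a second map,
$$\mathcal F_\alpha(X)=(I+\alpha|R^\top|)^{-1/2}(X+\alpha R)(I+\alpha|R|)^{-1/2},\qquad\alpha>0.\tag{2.2}$$
When $N=1$, it scales the gradient by the distance to the endpoint toward which the gradient points. That idea is due to Coleman and Li (1996). Komatsu and Yamashita (2014) carried it over to box constraints on symmetric matrices.

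We choose $\alpha$ explicitly, by
$$m^2=\tfrac1n\sum\nolimits_i\|M_i\|_F^2,\qquad r^2=\|R\|_F^2-\langle R|R|,X\rangle,\qquad\alpha=\frac1{4m(m+\sqrt n\,r)}.\tag{2.3}$$
When $m$ is large this step is too short, and we shrink $X$ instead:
$$\mathcal C(X)=\begin{cases}\big(1+\frac1{nN}\big)^{-1}X&\text{if }m>3N\sqrt n,\\[2pt] \mathcal F_\alpha(X)&\text{otherwise.}\end{cases}\tag{2.4}$$
We let $\mathcal C$ act on $\mathcal L$ through the bijection $L\leftrightarrow X$. The *corrected Picard iteration* is
$$L_{k+1}=\mathcal T(\mathcal C(L_k)).\tag{2.5}$$
No projection is needed to keep it feasible.

**Proposition 2.1.** *For $L\in\mathcal L$ we have $\|G\|<1$. The maps $\mathcal T$ and $\mathcal C$ send $\mathcal L$ into itself and preserve symmetry.*

*Proof.* Put $Z_0=(I+L)^{-1}$, and for $0\le i\le n$ set $P_i=H^{1/2}Z_iH^{1/2}$ and $W_i=2P_i-I$. Given $x\neq0$, let $v=Z_iH^{1/2}x$. Then $\|P_ix\|^2=v^\top Lv$. On the other hand, $x^\top P_ix=v^\top H^{1/2}x$ equals $v^\top Lv$ if $i\ge1$, and equals $\|v\|^2+v^\top Lv$ if $i=0$. Since
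$$\|W_ix\|^2=\|x\|^2+4(\|P_ix\|^2-x^\top P_ix),$$
the matrices $W_1,\dots,W_n$ are orthogonal and $\|W_0\|<1$. Now
$$G=\tfrac12(\bar W-W_0)^\top,\qquad\bar W=\tfrac1n\sum\nolimits_{i\ge1}W_i.\tag{2.6}$$
Hence $\|G\|<1$, and the symmetric part $H'$ of $\mathcal T(L)$ satisfies $H'\succeq(1-\|G\|)H\succ0$.

For $\mathcal C$, write $R=V|R|$ with $V$ orthogonal, and put $D=I-V^\top X$ and $E=(I+\alpha|R|)^{-1/2}$. As $|R^\top|=V|R|V^\top$,
$$V^\top\mathcal F_\alpha(X)=EV^\top XE+I-E^2=I-EDE.\tag{2.7}$$
This is the compression of $V^\top X\oplus I$ by the isometry $x\mapsto(Ex,(I-E^2)^{1/2}x)$. For unit $x$ it follows that
$$\|\mathcal F_\alpha(X)x\|^2\le\|XEx\|^2+1-\|Ex\|^2<1.$$
Shrinking also preserves $\|X\|<1$. Symmetry is preserved by each of the formulas (2.1), (2.2) and (2.4). ∎

We will need to know how far $\mathcal T$ moves $X$. For $L'=\mathcal T(L)$ we have $X'-X=2(I+L')^{-1}(L'-L)(I+L)^{-1}$. If $\|G\|\le3/4$, then $H\preceq4H'$, so
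$$\|X'-X\|_F\le4\,\|(I+L')^{-1}H'^{1/2}\|\;\|G\|_F\;\|H^{1/2}(I+L)^{-1}\|\le\|G\|_F.\tag{2.8}$$
The last step applies (1.1) to $L$ and to $L'^\top$.

### 2.1 Convergence analysis

**Theorem 2.2.** *For every training set and every $L\in\mathcal L$, symmetric or not,*
$$\phi(\mathcal T(L))\ge\phi(L)+\tfrac12\|H^{1/2}\Delta H^{1/2}\|_F^2 .$$

**Theorem 2.3.** *For every training set and every $L_0\in\mathcal L$, iteration (2.5) has the following properties.*

*(i) For all $k$,*
$$\phi(L_{k+1})\ge\phi(L_k)+\frac{\min\{1,\operatorname{gap}(X_k)\}^2}{576\,nN^3}.$$
*So for $0<\varepsilon\le1$, at most $576\,nN^3|\phi(L_0)|\,\varepsilon^{-2}$ iterates have gap above $\varepsilon$.*

*(ii) The sequence $X_k$ has finite length and converges to a stationary point $X_\infty\in\mathcal B$. For some $\delta>0$, depending on the data and on $L_0$,*
$$f(X_\infty)-f(X_k)=O(k^{-1-2\delta}),\qquad\|X_k-X_\infty\|_F=O(k^{-\delta}).$$

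The proof of Theorem 2.2 uses the following bounds.

**Lemma 2.4.** *Let $\|W\|\le1$ and $\Sigma=\operatorname{diag}(s_j)$, where $s_j=\tanh\tau_j$ and $\tau_j\ge0$. Then*
$$\sum_jW_{jj}\tau_j\le\log\frac{\det(I+W\Sigma)}{\det(I-\Sigma^2)^{1/2}}\le\frac12\sum_j\log(\cosh2\tau_j+W_{jj}\sinh2\tau_j).$$

*Proof.* For $\sigma=\pm1$ we have $1+\sigma s_j=(1-s_j^2)^{1/2}e^{\sigma\tau_j}$. By (1.3) with $X=W$, the middle expression equals $\log\mathbb E\exp\sum_j\sigma_j\tau_j$. Jensen's inequality gives the lower bound.

Column $j$ of $I+W\Sigma$ has squared norm at most
$$1+2s_jW_{jj}+s_j^2=(1-s_j^2)(\cosh2\tau_j+W_{jj}\sinh2\tau_j).$$
Hadamard's inequality gives the upper bound. ∎

***Proof (Thm. 2.2).*** Let $C=G(2I+G)^{-1}$, so that $\|C\|<1$. The step (2.1) multiplies $\det L_{Y_i}$ by $\det(I+P_iG)$, and $\det(I+L)$ by $\det(I+P_0G)$. Since $I+P_iG=(I+W_iC)(I+G/2)$,
$$\phi(\mathcal T(L))-\phi(L)=\tfrac1n\sum\nolimits_{i\ge1}\log\det(I+W_iC)-\log\det(I+W_0C).$$

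Take a full singular value decomposition $C=\sum_js_ju_jv_j^\top$, and write $s_j=\tanh\tau_j$. Put $w_j=v_j^\top\bar Wu_j$ and $z_j=v_j^\top W_0u_j$, both in $[-1,1]$. Apply Lemma 2.4 to the matrices $(v_j^\top W_iu_l)_{j,l}$, using the lower bound for $i\ge1$ and the upper bound for $i=0$. This gives
$$\phi(\mathcal T(L))-\phi(L)\ge\sum\nolimits_jT_j,\qquad T_j=w_j\tau_j-\tfrac12\log(\cosh2\tau_j+z_j\sinh2\tau_j).$$

Let $x_j=G^\top u_j$. As $\sum_j\|x_j\|^2=\|G\|_F^2$, it is enough to prove $T_j\ge\frac12\|x_j\|^2$. Fix $j$, drop the index, and put $g=v^\top x$. From $G=C(2I+G)$ we get $x=s(2I+G^\top)v$, so $\|x-2sv\|\le s$. Together with (2.6), this yields
$$g\ge s,\qquad\|x\|^2\le4sg-3s^2,\qquad w-z=2g.\tag{2.9}$$
We distinguish two cases, noting that $\tanh(3/2)>0.9$.

*Case $\tau\le3/2$.* The function $t\mapsto\log(\cosh t+z\sinh t)$ has second derivative at most $1$, so it is at most $zt+t^2/2$ (Hoeffding's lemma). Hence $T\ge2g\tau-\tau^2$. By (2.9) and $\tau\ge s$,
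$$T-\tfrac12\|x\|^2\ge2g(\tau-s)-\tau^2+\tfrac32s^2\ge\tfrac12s^2-(\tau-s)^2.$$
Concavity of $\tanh$ gives $s\ge0.6\,\tau$. Thus $\tau-s\le\frac23s$, and the right side is nonnegative.

*Case $\tau>3/2$.* By (2.9), $w\ge2s-1>0.8$ and $z\le1-2s$. Therefore
$$\cosh2\tau+z\sinh2\tau\le\frac{1+s^2+2s(1-2s)}{1-s^2}=\frac{1+3s}{1+s}\le2.$$
So $T\ge1.2-\frac12\log2>\frac12$, while $\|x\|\le\|G\|<1$. ∎

For symmetric $L$, the minorizer of Mariet and Sra implicitly gives the gain $\operatorname{tr}G-\log\det(I+G)$, and hence the constant $1-\log2$ in place of our $\frac12$. No constant above $\log2$ is possible: take $N=n=1$, $Y_1=\{1\}$ and $L\to0$.

For Theorem 2.3 we treat the two branches of (2.4) separately.

**Lemma 2.5.** *If $\|X\|<1$ and $m>3N\sqrt n$, then $f(\mathcal C(X))\ge f(X)+\frac1{7n}$.*

*Proof.* Let $\eta=1/(nN)$ and $A_i=(I+J_iX)^{-1}=M_iJ_i$. Like its inverse, $A_i$ has positive definite symmetric part. Hence $\det(I+\eta A_i)>0$ and
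$$\det(I+\eta A_i)^2=\det\big(I+\eta(A_i+A_i^\top)+\eta^2A_i^\top A_i\big)\ge1+\eta^2\|M_i\|_F^2.$$
Now $I+J_i\,\mathcal C(X)=(1+\eta)^{-1}(I+J_iX)(I+\eta A_i)$. Using $\prod_i(1+t_i)\ge1+\sum_it_i$ for $t_i\ge0$, we obtain
$$f(\mathcal C(X))-f(X)\ge-N\eta+\frac{\log(1+\eta^2nm^2)}{2n}\ge\frac{\frac12\log10-1}{n}>\frac1{7n}.\qquad∎$$

**Lemma 2.6.** *Let $\|X\|<1$, let $\alpha$ be given by (2.3), and put $\Xi=\mathcal F_\alpha(X)-X$. Then $\alpha\le1$ and*
$$\operatorname{gap}(X)\le\sqrt{2N}\,r,\qquad\|\Xi\|_F\le\sqrt2\,\alpha r,\qquad f(X+\Xi)\ge f(X)+\tfrac16\alpha r^2.$$

*Proof.* Use $V,D,E$ from (2.7). Since $\|I-D\|\le1$,
$$D+D^\top\succeq D^\top D,\qquad D+D^\top\succeq DD^\top.\tag{2.10}$$
In particular, $S\mapsto\operatorname{tr}(SD)$ is monotone on symmetric matrices. We have $\operatorname{gap}(X)=\operatorname{tr}(|R|D)$, $r^2=\operatorname{tr}(|R|^2D)\ge0$ and $\operatorname{tr}D\le2N$. The first inequality follows by Cauchy–Schwarz.

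By (2.7), $V^\top\Xi=D-EDE=(I-E)D+ED(I-E)$. Moreover $\|E\|\le1$ and $(I-E)^2\preceq\frac14\alpha^2|R|^2$. By (2.10), each of the two summands has squared Frobenius norm at most $2\operatorname{tr}((I-E)^2D)\le\frac12\alpha^2r^2$. This proves the second inequality.

Since $\|X+J_i\|\le2$, we have $m\ge\frac12$. Also $\|R\|_F\le m$. Thus $\alpha\le1/(4m^2)\le1$ and $\alpha\|R\|\le\frac12$, which gives
$$\langle R,\Xi\rangle=\operatorname{tr}\big(|R|(I-E^2)D\big)=\operatorname{tr}\big(\alpha|R|^2(I+\alpha|R|)^{-1}D\big)\ge\tfrac23\alpha r^2.$$
If $\|B\|_F\le\frac12$, then $\log\det(I+B)\ge\operatorname{tr}B-\|B\|_F^2$, by the power series and the bound $|\operatorname{tr}B^j|\le\|B\|_F^j$ for $j\ge2$. This applies to $B=M_i\Xi$, because $\|M_i\Xi\|_F\le\sqrt{2n}\,m\alpha r<\frac12$. Hence
$$f(X+\Xi)-f(X)=\tfrac1n\sum\nolimits_i\log\det(I+M_i\Xi)\ge\tfrac23\alpha r^2-2m^2\alpha^2r^2\ge\tfrac16\alpha r^2.\qquad∎$$

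We also use the gradient inequality of Łojasiewicz (1965). If $F$ is real analytic near a point $p$ of an analytic submanifold of Euclidean space, then there are $c>0$ and $\theta\in(\frac12,1)$ such that $\|\operatorname{grad}F\|\ge c\,|F-F(p)|^\theta$ near $p$. Its use for proving convergence of iterates follows Absil et al. (2005).

***Proof (Thm. 2.3).*** (i) By Theorem 2.2, it is enough to bound the gain of $\mathcal C$. Lemma 2.5 covers the first branch. In the second, $m\le3N\sqrt n$, so Lemma 2.6 gives a gain of at least
$$\frac{r^2}{72\,nN(3N+r)}.\tag{2.11}$$
This is increasing in $r$, and $r\ge r_0:=\min\{1,\operatorname{gap}(X_k)\}/\sqrt{2N}$. Substituting $r_0$ and using $3N+r_0\le4N$ proves the inequality. The count follows from $\phi\le0$.

(ii) Let $\phi_\infty=\lim\phi(L_k)$ and $e_k=\phi_\infty-\phi(L_k)$. By Lemma 2.5, the first branch occurs finitely often. By Theorem 2.2, the matrices $G$ of the Picard steps tend to zero. For large $k$, the squared displacement of $X$ under $\mathcal C$ is thus at most $12$ times its gain (Lemma 2.6). The squared displacement under $\mathcal T$ is at most twice its gain, by (2.8) and Theorem 2.2. Therefore, for large $k$,
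$$\|X_{k+1}-X_k\|_F^2\le24(e_k-e_{k+1}),\qquad e_k-e_{k+1}\ge c_1r_k^2.\tag{2.12}$$
Here $c_1>0$ comes from (2.11) and $r_k\le\sqrt2\,m_k\le3N\sqrt{2n}$.

To handle the boundary of $\mathcal B$, we lift the problem to the group of orthogonal $2N\times2N$ matrices. Let $F(Q)$ be the value of $f$ at the upper left block of $Q$, and let
$$Q_k=\begin{pmatrix}X_k&(I-X_kX_k^\top)^{1/2}\\(I-X_k^\top X_k)^{1/2}&-X_k^\top\end{pmatrix}$$
be the Halmos dilation of $X_k$. The norm of $\operatorname{grad}F(Q_k)$ is the Frobenius norm of the skew part of $Q_k^\top(R_k\oplus0)$. Subtracting a symmetric matrix leaves the skew part unchanged, so
$$\|\operatorname{grad}F(Q_k)\|_F^2\le\big\|Q_k^\top(R_k\oplus0)-(|R_k|\oplus0)\big\|_F^2=2r_k^2.$$

The accumulation points of $(Q_k)$ form a compact set. At each of them $F=\phi_\infty>-\infty$, so $F$ is analytic nearby. Cover this set by finitely many neighborhoods on which the gradient inequality holds, and take the largest exponent $\theta$. With (2.12), we find $c_2>0$ such that
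$$e_k-e_{k+1}\ge c_2e_k^{2\theta}\quad\text{for all large }k.$$
As long as $e_{k+1}>0$, convexity of $t\mapsto t^{1-2\theta}$ gives $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)c_2$. Hence $e_k=O(k^{-1-2\delta})$, where $1+2\delta=1/(2\theta-1)>1$.

By (2.12) and Cauchy–Schwarz,
$$\sum\nolimits_{j=k}^{2k-1}\|X_{j+1}-X_j\|_F\le\sqrt{24\,k\,e_k}=O(k^{-\delta}).$$
Summing over dyadic blocks proves finite length and the rate for $X_k$. Finally, $f(X_\infty)=\phi_\infty$ is finite, so the gap is continuous at $X_\infty$. It vanishes there by (i). ∎

The proof shows that $\mathcal C$ alone also converges, but its steps are short. Theorem 2.2 and (2.8) are what allow the unit Picard step to be kept. Algorithm 1 summarizes the method.

> **Algorithm 1: Corrected Picard iteration**
>
> **Input:** $L\in\mathcal L$, subsets $Y_1,\dots,Y_n$, tolerance $\varepsilon>0$.
> 1. Compute $X$, $R$ and the scalars (2.3). If $\operatorname{gap}(X)\le\varepsilon$, return $L$.
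> 2. Set $X\leftarrow\mathcal C(X)$ and $L\leftarrow(I+X)(I-X)^{-1}$.
> 3. Set $L\leftarrow L+H\Delta H$, with $H$ and $\Delta$ evaluated at the current $L$. Go to 1.

### 2.2 Iteration cost and convergence speed

Let $\kappa=\max_i|Y_i|$ and $B=I+L$. The Woodbury identity gives $2M_i=BZ_iB-B$. Hence $2R=B^\top\Delta B^\top$, and with $Y=Y_i$,
$$4\|M_i\|_F^2=\operatorname{tr}\big(L_Y^{-\top}(B^\top B)_YL_Y^{-1}(BB^\top)_Y\big)-2\operatorname{tr}\big(L_Y^{-1}(BB^\top B)_Y\big)+\|B\|_F^2.$$
So the matrices $M_i$ need not be formed. Unlike the original method, the correction needs a singular value decomposition, which we count as $O(N^3)$ operations. One iteration then costs $O(n\kappa^3+N^3)$, the same order as one Picard step.

Algorithm 1 stops after $O(nN^3|\phi(L_0)|\varepsilon^{-2})$ iterations. If $\|X_0\|\le\frac12$, for example, then (1.2) gives $|\phi(L_0)|\le N\log4$, and the bound is $O(nN^4\varepsilon^{-2})$ for all data.

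## 3 Examples

In place of numerical experiments, we give two exact examples. They show that neither stationarity nor convergence holds in general for the original symmetric iteration $L_{k+1}=L_k+L_k\Delta_kL_k$. All kernels in this section are symmetric.

### 3.1 Subsets of equal size

The first failure resembles that of affine scaling in semidefinite programming (Muramatsu, 1998).

**Proposition 3.1.** *Suppose that all $Y_i$ have size $\kappa$, with $0<\kappa<N$. Let the marginal kernel $\Pi$ be any orthogonal projector of rank $\kappa$ with finite log-likelihood, and let $\varepsilon>0$. If $K_0$ is close enough to $\Pi$, then the uncorrected iterates $K_k$ converge to a projector within $\varepsilon$ of $\Pi$.*

*Proof.* Put $\Gamma=2R=\frac1n\sum_i(K-I_{Y_i^c})^{-1}$ and $S=L^{1/2}(I+L)^{-1}$. Then
$$L\Delta L=K\Gamma K,\qquad\Delta=(I-K)\Gamma(I-K),\qquad G=S\Gamma S.$$
Write $\Pi=VV^\top$ with $V^\top V=I$. We have $(\Pi-I_{Y_i^c})U_i=V(V^\top U_i)$. So the square matrix $V^\top U_i$ is invertible, and $V^\top(\Pi-I_{Y_i^c})^{-1}V=I$. Hence $K\Gamma K=K$ at $K=\Pi$. The same argument with complements gives $(I-K)\Gamma(I-K)=-(I-K)$ there.

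Decreasing $\varepsilon$ if necessary, we may assume that $\varepsilon\le\frac14$ and that $\|K-\Pi\|\le\varepsilon$ implies
$$\|\Gamma\|_F\le c,\qquad L\Delta L\succeq K-\tfrac14I,\qquad-\Delta\succeq(I-K)-\tfrac14I$$
for a constant $c$. Let $L'=\mathcal T(L)$. Since $(I+G)^{-1}\succeq I-G$, we have $L'^{-1}\succeq L^{-1}-\Delta$.

Order eigenvalues decreasingly and set $t(L)=\min\{\lambda_\kappa(L),\lambda_{N-\kappa}(L^{-1})\}$. In our neighborhood, $\lambda_\kappa(K)$ and $\lambda_{N-\kappa}(I-K)$ are at least $\frac34$. As $K$ is an increasing function of $L$, the inequalities above give $t(L')\ge t(L)+\frac12$.

Each eigenvalue of $L$ is at least $t=t(L)$ or at most $1/t$. So $\|S\|^2\le1/t$ and $\|G\|_F\le c/t$. For large $t$, the first inequality in (2.8) gives $\|K'-K\|_F\le2c/t^2$. The steps taken from within the neighborhood therefore have total length at most
$$\sum\nolimits_{k\ge0}2c\,\big(t(L_0)+k/2\big)^{-2},$$
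which tends to zero as $K_0\to\Pi$. For $K_0$ close to $\Pi$, the iterates thus stay in the neighborhood and converge. The limit is a projector because $t(L_k)\to\infty$. ∎

On the connected manifold of rank-$\kappa$ projectors, the polynomial $e^{nf}$ is generically positive, and it vanishes at $I_Y$ for $Y\ne Y_1$. So the limit can be non-stationary, with arbitrarily low log-likelihood. This happens already for the two observations $\{1\},\{2\}$ with $N=2$.

### 3.2 A training set with no limit

**Proposition 3.2.** *Let $N=4$, and let the data consist of $\emptyset$, $\{1,2\}$, $\{3\}$, $\{1,2,3\}$ with multiplicities $3,2,3,1$. For a nonempty open set of positive definite $L_0$, the uncorrected iterates $L_k$ are bounded and do not converge. The fitted probability $\mathcal P(\{1,3\}\subseteq Y)$ accumulates at every point of $[\frac19,\frac4{27}]$.*

The proof is in Appendix A.

## 4 Conclusions and future work

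Ascent of the Picard iteration does not depend on symmetry. Ascent alone implies neither convergence nor stationarity, but a closed-form correction provides both, with a polynomial iteration bound and no assumption on the data.

These guarantees are of first order: a stationary limit may be a saddle point. It remains to decide whether almost every initialization avoids strict saddles, whether the factor $nN^3$ can be reduced, and how the correction performs in practice.

## A Proof of Proposition 3.2

The data are invariant under rotations of the first two coordinates. We show that the iterates approach a circle of kernels and keep moving around it.

**An exact recursion.** Let $\phi_3$ and $\mathcal T_3$ be the log-likelihood and Picard map of the same data on the ground set $\{1,2,3\}$. Write
$$L=T^\top(A\oplus y)T,\qquad T=\begin{pmatrix}I&b\\0&1\end{pmatrix},$$
with $A\succ0$, $b\in\mathbb R^3$ and $y>0$. Put $K_A=A(I+A)^{-1}$, $w=(b^\top,1)^\top$ and $d=1+y+b^\top K_Ab$.

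We have $\mathcal T(L)=\frac1n\sum_iLZ_iL+K$. Item 4 is never observed, so $TZ_iT^\top=Z_i$. Also $K=T^\top\big((K_A^{-1}\oplus y^{-1})+ww^\top\big)^{-1}T$. The Sherman–Morrison formula and a Schur complement give the coordinates of $\mathcal T(L)$:
$$\begin{aligned}A'&=\mathcal T_3(A)-\tfrac1dK_Abb^\top K_A,\\ b'&=b-\tfrac yd\,A'^{-1}K_Ab,\\ y'&=y-\tfrac{y^2}{d}-(b'-b)^\top A'(b'-b).\end{aligned}\tag{A.1}$$
Let $\Omega z=(-z_2,z_1,0)^\top$ and $Q_\vartheta=e^{\vartheta\Omega}$. Each observed set contains both or neither of items 1 and 2. So $\phi_3$ is invariant, and (A.1) is equivariant, under $(A,b)\mapsto(Q_\vartheta AQ_\vartheta^\top,Q_\vartheta b)$.

**An attracting circle.** Let $\rho=27^{-1/2}$, and let $A_\star\succ0$ have marginal kernel
$$K_\star=\begin{pmatrix}1/3&0&\rho\\0&1/3&0\\\rho&0&4/9\end{pmatrix}.$$
We claim that $A_\star$ is critical for $\phi_3$, and that the Hessian there is negative semidefinite with kernel spanned by $\xi=\Omega A_\star-A_\star\Omega$.

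We check this in the entries of the marginal kernel. Invariance under conjugation by $\operatorname{diag}(1,-1,1)$ makes the derivatives in $K_{12},K_{23}$ vanish, and decouples these two entries from the others in the Hessian. When $K_{12}=K_{23}=0$, the DPP is a product of DPPs on $\{1,3\}$ and $\{2\}$. At $K_\star$, each factor equals the corresponding empirical law. Since $\rho\neq0$, the remaining four entries are local coordinates for these two laws. So the gradient vanishes, and the Hessian is negative definite in those entries.

The direction $K_{23}$ is tangent to the rotation orbit, so it lies in the kernel of the Hessian. Setting $K_{12}=K_{21}=t$ multiplies $\mathcal P(Y_i)$ by $1-4t^2(M_i)_{11}(M_i)_{22}$. The product $(M_i)_{11}(M_i)_{22}$ is positive, because $M_iJ_i$ has positive diagonal (see the proof of Lemma 2.5) and $(J_i)_{11}=(J_i)_{22}$. This proves the claim.

Use the inner product $\langle E,E'\rangle_\star=\operatorname{tr}(A_\star^{-1}EA_\star^{-1}E')$ on symmetric matrices. The derivative $\Lambda$ of $\mathcal T_3$ at $A_\star$ is the identity plus the Hessian operator for this inner product. So it is self-adjoint, fixes $\xi$, and has eigenvalues $1-h$ with $h>0$ on $\xi^\perp$. Expanding Theorem 2.2 to second order along an eigenvector gives $h(1-(1-h)^2)\ge h^2$, that is, $h\le1$. Hence $\Lambda$ has norm $\lambda<1$ on $\xi^\perp$.

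**A rotating frame.** Let $\beta=2\rho/\|\xi\|_\star^2$. Near the circle, use the coordinates $(\vartheta,E,z,y)$ defined by
$$A=Q_\vartheta(A_\star+E)Q_\vartheta^\top,\quad E\in\xi^\perp,\qquad b=\sqrt{y/\beta}\;Q_\vartheta z.$$
Since $(I+A_\star)^{-1}\xi(I+A_\star)^{-1}=\Omega K_\star-K_\star\Omega$, we have
$$\langle\xi,K_\star zz^\top K_\star\rangle_\star=z^\top(\Omega K_\star-K_\star\Omega)z=2\rho z_2z_3.$$
Suppose that $z$ lies in a fixed bounded set and $\|E\|_\star\le cy$. By equivariance we may take $\vartheta=0$. Then (A.1) gives
$$A'=A_\star+\Lambda E-\tfrac y\beta K_\star zz^\top K_\star+O(y^2),\qquad b'=b-y(I-K_\star)b+O(y^{5/2}).$$
Splitting $A'-A_\star$ along $\xi$ and $\xi^\perp$, we obtain
$$\begin{aligned}y'&=y-y^2+O(y^3),&\vartheta'&=\vartheta-yz_2z_3+O(y^2),\\ z'&=z+y\,\Psi(z)+O(y^2),&\|E'\|_\star&\le(\lambda c+c_0)y+O(y^2).\end{aligned}\tag{A.2}$$
Here $c_0>0$ does not depend on $c$, and
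$$\Psi(z)=(K_\star-\tfrac12I)z+z_2z_3\Omega z=\begin{pmatrix}-z_1/6+\rho z_3-z_2^2z_3\\-z_2/6+z_1z_2z_3\\\rho z_1-z_3/18\end{pmatrix}.$$

**A trapping region.** The field $\Psi$ vanishes at the point $z^\star$ with $z_3^\star=\sqrt{3\rho}$, $z_2^\star=z_3^\star/2$ and $z_1^\star=1/(6z_3^\star)$. There $z_2^\star z_3^\star=12^{-1/2}>\frac14$, and the Jacobian is
$$\begin{pmatrix}-1/6&-2z_2^\star z_3^\star&\rho/4\\z_2^\star z_3^\star&0&z_1^\star z_2^\star\\\rho&0&-1/18\end{pmatrix}.$$
Its characteristic polynomial is $t^3+\frac29t^2+\frac16t+\frac1{54}$. As $\frac29\cdot\frac16>\frac1{54}$, the Routh–Hurwitz criterion shows that all roots have negative real part.

By Lyapunov's theorem, there are a Euclidean norm $\|\cdot\|_\circ$ and constants $\gamma,\nu>0$ with the following property. On the ball $\|z-z^\star\|_\circ\le\nu$ we have $z_2z_3\ge\frac14$ and, for all small $y$,
$$\|z+y\Psi(z)-z^\star\|_\circ\le(1-\gamma y)\|z-z^\star\|_\circ.$$
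Take $c_0$ for this ball, and set $c=2c_0/(1-\lambda)$. By (A.2) and Proposition 2.1, the region
$$\|z-z^\star\|_\circ\le\nu,\qquad\|E\|_\star\le cy,\qquad0<y\le\bar y$$
is mapped into itself when $\bar y$ is small enough. It contains a nonempty open set of positive definite kernels.

Along any orbit in this region, $y_k\sim1/k$ and $\vartheta_{k+1}-\vartheta_k\le-y_k/4+O(y_k^2)$. So $\vartheta_k\to-\infty$, with increments tending to zero, while $E_k$ and $b_k$ tend to zero. The accumulation points of $L_k$ are therefore exactly the kernels $Q_\vartheta A_\star Q_\vartheta^\top\oplus0$. At such a kernel,
$$\mathcal P(\{1,3\}\subseteq Y)=\frac{4-\cos^2\vartheta}{27}.\qquad∎$$
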